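# Value-at-Risk as a Robust Counterpart Risk Measure for Heavy-Tailed Normal Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertainty set reproduces all individual linear chance constraints at a given level exactly if and only if Value-at-Risk (VaR) is coherent on affine functions of the uncertain data. We prove that this holds in every dimension, and at every confidence level above one half, when the data are centered normal given a random precision matrix with a log-concave distribution. This class includes independent Student $t$ factors with at least two degrees of freedom each. We also treat independent normal variance mixtures drawn from finitely many distributions, each with a regularly varying variance and a tail index above one. For these, VaR is coherent at all confidence levels beyond a threshold that does not depend on the number of factors. The bound on the tail index cannot be lowered. In both settings, portfolio VaR is convex, and there is a smallest convex uncertainty set that guarantees the prescribed probability of feasibility.

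## 1 Introduction

Kataoka [13] showed that a portfolio with normal returns and minimum Value-at-Risk (VaR) can be found by convex optimization. For general distributions this is no longer so. VaR can penalize diversification, and therefore violates the coherence axioms of Artzner et al. [1]. The usual remedy is to optimize a convex upper bound, such as Conditional Value-at-Risk (CVaR), and to accept the resulting conservatism (Nemirovski and Shapiro [18]).

Robust optimization provides a systematic source of such bounds. Natarajan, Pachamanova and Sim [17] associate a *robust counterpart risk measure* with each uncertainty set (see also Bertsimas and Brown [3]). They show that intersecting the set with the convex hull of the support makes this measure coherent and preserves its probability guarantee. They then apply the construction to returns driven by independent factors.

It is natural to ask how far the set can be shrunk in such a factor model, and whether its risk measure can equal VaR. The question is most pressing for heavy-tailed factors with full support, since support information then removes nothing. To our knowledge, it has not been answered even for independent Student $t$ factors, a standard model of financial returns. Our contributions are the following:

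(a) We prove that VaR is itself a robust counterpart risk measure, at every violation probability $\epsilon<1/2$, for centered normal vectors with a log-concave random precision matrix. This covers independent Student $t$ factors with arbitrary degrees of freedom $\nu_i\ge2$, as well as a broad family of Bayesian predictive distributions. We also give a formula for the worst-case scenario of each portfolio.

(b) For independent normal variance mixtures, we replace log-concavity by a condition on the tails. Suppose the variances are regularly varying, come from finitely many distributions, and give tail indices above one. Then VaR is coherent for all $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ does not depend on the number of factors. We do not compute $\epsilon_0$.

(c) We show that the tail index one is sharp, and that neither a large tail index nor conditional normality suffices for coherence at all levels.

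Coherence of VaR is known for elliptical distributions (Embrechts et al. [9]), symmetric stable distributions of index at least one, and symmetric log-concave distributions (Meyer and Reisner [15], Lagoa et al. [14]). Bobkov [6] extends the last case to a range of heavy-tailed convex measures. None of these classes contains two independent $t$ factors with finite degrees of freedom above one. For regularly varying returns, Daníelsson et al. [8] prove subadditivity for a fixed pair of positions as $\epsilon\to0$. Further asymptotic results appear in Chen et al. [7] and, for lognormal factors, in Gach and Hochgerner [10]. Ibragimov [12] and Yu [21] compare weighted sums of identically distributed variables under majorization of the weights. By contrast, we fix $\epsilon$ and obtain subadditivity for all pairs of portfolios in all dimensions.

The paper is organized as follows. Section 2 relates coherence of VaR to the existence of a smallest uncertainty set. Section 3 treats log-concave precision matrices. Section 4 treats regularly varying factors, examines the assumptions, and gives a numerical example.

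## 2 Value-at-Risk and Uncertainty Sets

We follow the framework of [17]. Let $\tilde z\in\mathbb R^n$ be the primitive uncertainties, and let $\mathcal L$ be the class of affine functions $\tilde v=v_0+v'\tilde z$. If asset returns are $\tilde r=\mu+A\tilde z$, every portfolio return belongs to $\mathcal L$. Define

$$VaR_{1-\epsilon}(\tilde v)=\min\{t:\mathrm P(-\tilde v\le t)\ge1-\epsilon\},\qquad \rho_\epsilon(v)=VaR_{1-\epsilon}(v'\tilde z).$$

The chance constraint $\mathrm P(\tilde v\ge0)\ge1-\epsilon$ is equivalent to $\rho_\epsilon(v)\le v_0$. VaR is always monotone, translation invariant and positively homogeneous. It is therefore *coherent on* $\mathcal L$ exactly when $\rho_\epsilon$ is subadditive or, equivalently, convex.

### 2.1 The Smallest Safe Uncertainty Set

The robust counterpart risk measure of a nonempty closed convex set $\mathcal U$ is

$$\eta_{\mathcal U}(\tilde v)=-\inf_{z\in\mathcal U}(v_0+v'z).$$

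We call $\mathcal U$ *safe* at level $\epsilon$ if $\eta_{\mathcal U}\ge VaR_{1-\epsilon}$ on $\mathcal L$, so that every robust constraint implies the corresponding chance constraint. Let

$$\mathcal U_\epsilon=\{z:\ -v'z\le\rho_\epsilon(v)\ \text{ for all }v\in\mathbb R^n\}.\tag{1}$$

The following observation is essentially known; compare Bertsimas et al. [4] and, in the language of floating bodies, Nagy et al. [16].

**Theorem 1** *For any distribution of $\tilde z$ and any $\epsilon\in(0,1)$, the following are equivalent:*

*(i) $VaR_{1-\epsilon}$ is coherent on $\mathcal L$;*

*(ii) $VaR_{1-\epsilon}=\eta_{\mathcal U}$ on $\mathcal L$ for some nonempty closed convex set $\mathcal U$;*

*(iii) some safe set is contained in every safe set.*

*In that case, the set in (ii) and (iii) is $\mathcal U_\epsilon$.*

**Proof :** A finite, convex, positively homogeneous function is a support function. Hence (i) implies (ii) with $\mathcal U=\mathcal U_\epsilon$. The converse holds because $\eta_{\mathcal U}$ is subadditive. Since $\eta_{\mathcal V}\ge\eta_{\mathcal U}$ implies $\mathcal V\supseteq\mathcal U$, (ii) implies (iii).

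Finally, for $v\ne0$ the halfspace $\{z:-v'z\le\rho_\epsilon(v)\}$ is safe. Indeed, its risk measure equals VaR when the coefficient vector is a nonnegative multiple of $v$, and is infinite otherwise. A smallest safe set lies in all these halfspaces, so its risk measure is at most VaR. This gives (ii). ■

Under these conditions, any intersection of safe sets is safe. In particular, $\mathcal U_\epsilon$ lies inside the CVaR set and inside every safe set constructed as in [17].

If $\tilde z$ is symmetric about the origin and $\epsilon<1/2$, then $\rho_\epsilon\ge0$ and

$$\{v:\rho_\epsilon(v)\le1\}=\{v:\mathrm P(|v'\tilde z|\le1)\ge1-2\epsilon\}.\tag{2}$$

By positive homogeneity, VaR is coherent on $\mathcal L$ if and only if the set (2) is convex.

### 2.2 Independent Heavy-Tailed Factors

The results in [6, 14, 15] rest on concavity properties of the joint density. Independent heavy tails destroy these properties. For two independent $t$ factors with $\nu$ degrees of freedom, the density at $(2x,0)$ and $(0,2x)$ has order $x^{-(\nu+1)}$ as $x\to\infty$. At the midpoint $(x,x)$ it has order $x^{-2(\nu+1)}$. The density is thus not even quasi-concave, and convexity has to come from elsewhere.

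## 3 Normal Mixtures with Log-Concave Precision

We call a distribution *log-concave* if it has a log-concave density on some affine subspace, possibly a single point. We use two classical results.

*Prékopa's theorem* [19]. If $\mathrm P$ is log-concave, $B_0$ and $B_1$ are convex sets, and $0<\lambda<1$, then

$$\mathrm P\big((1-\lambda)B_0+\lambda B_1\big)\ge\mathrm P(B_0)^{1-\lambda}\,\mathrm P(B_1)^\lambda.$$

*Ball's theorem* [2]. If $F:\mathbb R^k\to[0,\infty)$ is even and log-concave with $0<\int F<\infty$, then $x\mapsto\big(\int_0^\infty F(tx)\,dt\big)^{-1}$ is a norm on $\mathbb R^k$.

### 3.1 Coherence at All Levels

**Theorem 2** *Let $\tilde\Lambda$ be a random symmetric positive definite $n\times n$ matrix with a log-concave distribution. Let $\tilde g$ be an independent standard normal vector, and let $\tilde z=\tilde\Lambda^{-1/2}\tilde g$. Then there is a norm $N$ on $\mathbb R^{n+1}$ such that*

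$$\mathrm P(|v'\tilde z|\le s)=\frac{2s}{N(s,v)}\qquad\text{for all }s>0,\ v\in\mathbb R^n.\tag{3}$$

*Consequently, for every $\epsilon\in(0,1/2)$, $VaR_{1-\epsilon}$ is coherent on $\mathcal L$ and equals $\eta_{\mathcal U_\epsilon}$.*

**Proof :** Let $\tilde\sigma(v)=(v'\tilde\Lambda^{-1}v)^{1/2}$ be the conditional standard deviation of $v'\tilde z$, and define

$$H(v)=\mathrm P(\tilde\sigma(v)\le1).$$

We first show that $H$ is log-concave. The function

$$v'\Lambda^{-1}v=\max_u\ (2u'v-u'\Lambda u)$$

is jointly convex in $(v,\Lambda)$. Hence the sets $B_v=\{\Lambda\succ0:v'\Lambda^{-1}v\le1\}$ are convex and satisfy

$$(1-\lambda)B_v+\lambda B_w\subseteq B_{(1-\lambda)v+\lambda w}.$$

Since $H(v)=\mathrm P(\tilde\Lambda\in B_v)$, log-concavity follows from Prékopa's theorem.

The function $H$ is even, and

$$\mathrm P\big(\lambda_{\min}(\tilde\Lambda)\ge\|v\|_2^2\big)\le H(v)\le\mathrm P\big(\lambda_{\max}(\tilde\Lambda)\ge\|v\|_2^2\big).$$

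So $H$ is positive near the origin and tends to zero at infinity. By log-concavity it decays exponentially, and $0<\int H<\infty$.

Let $\phi$ be the standard normal density. Ball's theorem applies to $F(s,v)=\phi(s)H(v)$, and shows that

$$N(s,v)=\left(\int_0^\infty\phi(ts)H(tv)\,dt\right)^{-1}$$

is a norm. Now $v'\tilde z$ has the same distribution as $\tilde\sigma(v)\tilde g_1$. Conditioning on $|\tilde g_1|=r$ and substituting $r=ts$, we obtain

$$\mathrm P(|v'\tilde z|\le s)=2\int_0^\infty\phi(r)H(rv/s)\,dr=2s\int_0^\infty\phi(ts)H(tv)\,dt,$$

which is (3). The set (2) therefore equals $\{v:N(1,v)\le2/(1-2\epsilon)\}$, which is convex. Theorem 1 completes the proof. ■

The first step is in the spirit of Prékopa's treatment of chance constraints and of Yu's comparison of weighted sums [21]. Treating the threshold $s$ as an additional coordinate of a norm comes from the theory of floating bodies [6, 15]. The new element is to apply that device to the distribution function of the conditional variance, which is log-concave even when the density of $\tilde z$ is not.

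### 3.2 Examples

**Independent Student $t$ factors**

A $t$ variable with $\nu$ degrees of freedom has the form $\tilde\theta^{-1/2}\tilde g_1$, where $\tilde\theta$ has density proportional to $\theta^{\nu/2-1}e^{-\nu\theta/2}$. This density is log-concave when $\nu\ge2$. Taking $\tilde\Lambda=\mathrm{diag}(\tilde\theta_1,\ldots,\tilde\theta_n)$, Theorem 2 covers independent $t$ factors with any $\nu_1,\ldots,\nu_n\in[2,\infty]$, where $\nu_i=\infty$ denotes a normal factor. Block diagonal matrices give independent multivariate $t$ blocks in the same way.

Thus, for any loading matrix $A$, any convex set $\mathcal X$ and any $\epsilon<1/2$, the portfolio problem

$$\min_{x\in\mathcal X}\ VaR_{1-\epsilon}(\tilde r'x)=\min_{x\in\mathcal X}\ \max_{z\in\mathcal U_\epsilon}\ -(\mu+Az)'x$$

is convex.

**Generalized hyperbolic factors**

A symmetric generalized hyperbolic variable with index $\kappa$ has a precision with density proportional to $\theta^{-\kappa-1}e^{-\alpha\theta-\beta/\theta}$, where $\alpha>0$ and $\beta\ge0$. This is log-concave for $\kappa\le-1$. Independent factors of this type can be combined with those of the previous example.

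**Bayesian predictive distributions**

Suppose we observe $M\ge1$ independent normal return vectors, with sample mean $\bar r$ and centered scatter matrix $S$. Place a flat prior on the mean, and a log-concave prior density $\pi$ on the precision matrix, possibly restricted to an affine subspace. The posterior density of the precision is proportional to

$$\pi(\Lambda)\,(\det\Lambda)^{(M-1)/2}\,e^{-\mathrm{tr}(S\Lambda)/2},$$

which is log-concave. If the posterior is proper, the next return is distributed as $\bar r+\sqrt{1+1/M}\,\tilde\Lambda^{-1/2}\tilde g$. Predictive VaR is therefore coherent for every $\epsilon<1/2$. The prior may impose an arbitrary pattern of zeros, sign constraints, or an $\ell_1$ penalty on $\Lambda$.

### 3.3 Worst-Case Scenarios

The set (1) is described by infinitely many inequalities. To optimize over it, one only needs the scenario that is worst for a given portfolio.

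**Theorem 3** *Under the assumptions of Theorem 2, let $\epsilon\in(0,1/2)$ and $v\ne0$. Write $s=\rho_\epsilon(v)$ and $\tilde\sigma=\tilde\sigma(v)$. Then*

$$z(v)=-s\,\frac{\mathrm E\big[\phi(s/\tilde\sigma)\,\tilde\sigma^{-3}\,\tilde\Lambda^{-1}v\big]}{\mathrm E\big[\phi(s/\tilde\sigma)\,\tilde\sigma^{-1}\big]}$$

*belongs to $\mathcal U_\epsilon$ and satisfies $-v'z(v)=\rho_\epsilon(v)$.*

**Proof :** For $w\ne0$, the quantity $\tilde\sigma(w)^{-2}=\min\{u'\tilde\Lambda u:u'w=1\}$ is concave in $\tilde\Lambda$. By Prékopa's theorem, $x\mapsto\mathrm P(\tilde\sigma(w)^{-2}\ge x)$ is log-concave. It equals one at $x=0$ and is positive at some $x>0$, so it is at least $1-O(x)$ near zero. Hence $\mathrm P(\tilde\sigma(w)>t)=O(t^{-2})$ and $\mathrm E\,\tilde\sigma(w)<\infty$.

The number $s>0$ is the unique solution of $\mathrm E\,\Phi(s/\tilde\sigma(v))=1-\epsilon$, where $\Phi$ is the standard normal distribution function. We have $|w'\tilde\Lambda^{-1}v|\le\tilde\sigma(w)\tilde\sigma$, and $\phi(s/\tilde\sigma)\tilde\sigma^{-j}\le s^{-j}$ for $j=1,2$. By dominated convergence, the left side of the equation is continuously differentiable in $(s,v)$. Implicit differentiation gives $\nabla\rho_\epsilon(v)=-z(v)$.

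Since $\rho_\epsilon$ is convex and positively homogeneous, $\rho_\epsilon(w)\ge-w'z(v)$ for all $w$, with equality at $w=v$. ■

The gradient formula is the conditional expectation $\mathrm E(\tilde z\mid v'\tilde z=-s)$ of Gouriéroux et al. [11]. Theorem 2 turns this local sensitivity into a global cut. If $(v_0,v)$ violates the chance constraint, then $w_0+w'z(v)\ge0$ excludes it and is satisfied by every feasible $(w_0,w)$.

## 4 Regularly Varying Factors

We now drop log-concavity and assume only a condition on the tails. Let

$$\tilde z_i=\tilde Y_i^{1/2}\,\tilde g_i,\qquad i=1,\ldots,n,\tag{4}$$

where the variances $\tilde Y_i>0$ and the standard normal variables $\tilde g_i$ are all independent. We say that factor $i$ has *tail index* $\nu_i\in(0,\infty)$ if

$$\lim_{x\to\infty}\frac{\mathrm P(\tilde Y_i>tx)}{\mathrm P(\tilde Y_i>x)}=t^{-\nu_i/2}\qquad\text{for all }t>0.\tag{5}$$

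A $t$ factor with $\nu<\infty$ degrees of freedom has tail index $\nu$.

### 4.1 Coherence at High Confidence Levels

**Theorem 4** *Let $\mathcal F$ be a finite family of variance distributions, each satisfying (5) with a tail index above one. There is $\epsilon_0>0$, depending only on $\mathcal F$, with the following property. For every $n$, every model (4) with variance distributions from $\mathcal F$, and every $\epsilon\in(0,\epsilon_0]$, $VaR_{1-\epsilon}$ is coherent on $\mathcal L$ and equals $\eta_{\mathcal U_\epsilon}$.*

**Proof :** We show that $T(v)=\mathrm P(|v'\tilde z|>1)$ is locally convex wherever it is small. Throughout, $c$ and $C$ denote positive constants that depend only on $\mathcal F$. We omit tildes on auxiliary random variables. Until Step 5, all $v_i$ are positive. Put

$$y_i=v_i^2\tilde Y_i,\qquad W=\sum_iy_i,\qquad u_i=\min(y_i,1),$$

$$p_i=\mathrm P(y_i>1),\qquad m_i=\mathrm Eu_i,\qquad p=\sum_ip_i,\qquad m=\sum_im_i.$$

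Then $0<p\le m$. The phrase "for small $m$" refers to a threshold that depends only on $\mathcal F$.

*Step 1: The second derivative.* We have $T(v)=\mathrm E\psi(W)$, where $\psi(x)=\mathrm P(x\tilde g_1^2>1)$. Direct calculation gives

$$\psi'(x)=\frac{x^{-3/2}e^{-1/(2x)}}{\sqrt{2\pi}},\qquad 2\psi''(x)=\frac{1-3x}{x^2}\,\psi'(x).$$

The functions $(1+x)^j\psi^{(j)}(x)$ are bounded for $j=1,2,3$, which justifies differentiation under the expectation. Half the second derivative of $T$ in the direction $(\omega_1v_1,\ldots,\omega_nv_n)$ is

$$D=\mathrm E\Big[\psi'(W)\sum_i\omega_i^2y_i+2\psi''(W)\Big(\sum_i\omega_iy_i\Big)^2\Big].$$

Let $k(y,x)=y\psi'(x)+2y^2\psi''(x)$. Integration by parts shows that, for $\nu>1$,

$$\int_0^\infty k(y,y)\,y^{-\nu/2-1}dy=(\nu-1)\int_0^\infty\psi'(y)\,y^{-\nu/2}dy>0.$$

We can thus fix $b\in(0,1/5]$ such that

$$\int_b^\infty k(y,y)\,y^{-\nu/2-1}dy>0\tag{6}$$

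for every tail index $\nu$ occurring in $\mathcal F$. The integrand of $D$ is nonnegative when $W\le1/3$. Therefore

$$D\ge\sum_i\omega_i^2d_i+\sum_{i\ne j}\omega_i\omega_je_{ij},\tag{7}$$

where

$$d_i=\mathrm E[k(y_i,W);\,W>b],\qquad e_{ij}=2\,\mathrm E[y_iy_j\psi''(W);\,W>b].$$

*Step 2: Tail estimates.* As $m\to0$, $\max_iv_i\to0$ uniformly in $n$. By (5), $\mathrm P(y_i>t)/p_i\to t^{-\nu_i/2}$ for each fixed $t>0$, uniformly in $i$ and $n$. Fix an integer $\ell\ge1$ such that $2\ell$ exceeds every tail index in $\mathcal F$. For small $m$,

$$\mathrm P(y_i>b/3)\le Cp_i,\qquad\mathrm P(1<y_i\le2)\ge cp_i,\qquad\mathrm Eu_i^{\ell+1}\le Cp_i.\tag{8}$$

The last bound follows from Karamata's theorem [5], which gives $\mathrm Eu_i^r/p_i\to r/(r-\nu_i/2)$ for $r>\nu_i/2$.

By Hölder's inequality,

$$\sum_i\mathrm Eu_i^2\le m^{1-1/\ell}\Big(\sum_i\mathrm Eu_i^{\ell+1}\Big)^{1/\ell}\le(Cp)^{1/\ell}.$$

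Rosenthal's moment inequality for independent sums [20] now yields

$$\mathrm E\Big|\sum_i(u_i-m_i)\Big|^{2\ell}\le C\Big[\sum_i\mathrm Eu_i^{2\ell}+\Big(\sum_i\mathrm Eu_i^2\Big)^\ell\Big]\le Cp.$$

The event $W>b/3$ coincides with $\sum_iu_i>b/3$. Taking also $m\le b/6$, Markov's inequality gives

$$\mathrm P(W>b/3)\le Cp.\tag{9}$$

*Step 3: The diagonal terms.* Let $R_i=W-y_i$. This variable is independent of $y_i$, and $\mathrm E\min(R_i,1)\le m$. We split $d_i$ according to whether $y_i>b$.

On the region $0<y\le x$, both $k$ and $\partial k/\partial x$ are bounded. Hence

$$|k(y_i,W)-k(y_i,y_i)|\le C\min(R_i,1).$$

On $(b,\infty)$, the measures $\mathrm P(y_i\in\cdot)/p_i$ converge weakly to the measure with density $(\nu_i/2)y^{-\nu_i/2-1}$. By (6) and (8), for small $m$,

$$\mathrm E[k(y_i,W);\,y_i>b]\ge\mathrm E[k(y_i,y_i);\,y_i>b]-Cmp_i\ge cp_i.$$

Next, $(1-3x)/x^2\ge-9/4$ for all $x>0$. So $k(y,x)\ge y\psi'(x)/2$ whenever $y\le b$, and consequently

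$$\mathrm E[k(y_i,W);\,y_i\le b,\,W>b]\ge c\,\mathrm E[y_i;\,y_i\le b]\ \mathrm P(1<R_i\le3).$$

The events $\{1<y_j\le2,\ R_i-y_j\le1\}$, for $j\ne i$, are disjoint. By (8), they give

$$\mathrm P(1<R_i\le3)\ge c(1-m)(p-p_i).$$

Finally, $m_i\le\mathrm E[y_i;\,y_i\le b]+Cp_i$, so that $m_ip\le\mathrm E[y_i;\,y_i\le b](p-p_i)+Cp_i$. Combining these estimates,

$$d_i\ge c\,(p_i+m_ip).\tag{10}$$

*Step 4: The off-diagonal terms.* Since $|\psi''(x)|\le C(1+x)^{-2}$ and $y_i/(1+W)\le u_i$, we have $|e_{ij}|\le C\,\mathrm E[u_iu_j;\,W>b]$. If $W>b$, one of $y_i$, $y_j$ and $W-y_i-y_j$ exceeds $b/3$. Independence, (8) and (9) give

$$|e_{ij}|\le C\,(p_im_j+m_ip_j+m_im_jp).$$

Let $S_1=\sum_i\omega_i^2p_i$ and $S_2=p\sum_i\omega_i^2m_i$. By the Cauchy–Schwarz inequality,

$$\sum_i|\omega_i|p_i\le\sqrt{pS_1},\qquad\sum_i|\omega_i|m_i\le\sqrt{mS_2/p}.$$

The off-diagonal sum in (7) is thus at most $C(\sqrt{mS_1S_2}+mS_2)$ in absolute value. Together with (10),

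$$D\ge(c-C\sqrt m)(S_1+S_2).$$

Hence there is $m_0>0$, depending only on $\mathcal F$, such that the Hessian of $T$ is positive semidefinite whenever $m\le m_0$.

*Step 5: From local to global convexity.* Since $1-e^{-y_i}\ge u_i/2$, independence gives, for every $x>0$,

$$1-e^{-m/2}\le\mathrm E(1-e^{-W})\le x+\mathrm P(W>x)\le x+T(v)/\psi(x).$$

So there is $\tau\in(0,1)$, depending only on $\mathcal F$, such that $T(v)\le\tau$ implies $m\le m_0$.

Take positive vectors $v,w$ with $\delta=\max\{T(v),T(w)\}<\tau$. For $\lambda\in[0,1]$, let $M(\lambda)$ be the maximum of $T$ on the segment from $\lambda v$ to $\lambda w$. The function $M$ is continuous, and $M(0)=0$. If $M(\lambda)\le\tau$, then $T$ is convex on this segment, so $M(\lambda)\le\delta$. Thus $M$ takes no value in $(\delta,\tau]$, which forces $M(1)\le\delta$.

By continuity, the conclusion extends to nonnegative $v,w$. It extends to arbitrary signs because $T$ is a nondecreasing function of $|v_1|,\ldots,|v_n|$. The set (2), which is $\{T\le2\epsilon\}$, is therefore convex for all $\epsilon\le\epsilon_0=\tau/3$. Theorem 1 completes the proof. ■

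### 4.2 The Role of the Assumptions

**Theorem 5** *If the factors in (4) are identically distributed with tail index $\nu<1$, then for every $\epsilon\in(0,1/2)$, $VaR_{1-\epsilon}$ is not coherent on $\mathcal L$ once $n$ is large enough. For independent Student $t$ factors with $\nu$ degrees of freedom, a level $\epsilon\in(0,1/2)$ at which VaR is coherent for every $n$ exists if and only if $\nu\ge1$.*

**Proof :** Let $\nu<1$. For every $K>0$, regular variation gives $n\,\mathrm P(\tilde Y_1>Kn^2)\to\infty$. Hence $n^{-2}\max_{i\le n}\tilde Y_i\to\infty$ in probability, and so $n^{-1}|\sum_i\tilde z_i|\to\infty$ in probability. By symmetry, $\rho_\epsilon(1,\ldots,1)/n\to\infty$. Subadditivity would bound this ratio by $VaR_{1-\epsilon}(\tilde z_1)$.

For $t$ factors, the case $\nu>1$ follows from Theorem 4. If $\nu=1$, the factors are Cauchy and $\rho_\epsilon(v)=\cot(\pi\epsilon)\|v\|_1$. ■

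Three examples show the limits of Theorem 2. The first is a variant of the familiar default example [1]. The other two use the fact that $\rho_\epsilon(v)/(1/2-\epsilon)\to1/f_v(0)$ as $\epsilon\uparrow1/2$, when $v'\tilde z$ has a continuous symmetric density $f_v$ with $f_v(0)>0$.

**Conditional normality is not enough**

Fix $\epsilon<1/2$ and choose $q\in(0,1)$ with $q<2\epsilon<2q-q^2$. In (4), let $n=2$, and let each variance equal $K$ with probability $q$ and one otherwise. As $K\to\infty$, $\rho_\epsilon(1,0)=\rho_\epsilon(0,1)$ stays bounded, while $\rho_\epsilon(1,1)\to\infty$.

**A large tail index is not enough**

Let two independent factors have density $(\nu/2)(1+|x|)^{-\nu-1}$. Then

$$\frac1{f_{(1,1)}(0)}=\frac4\nu+\frac2{\nu^2}>\frac4\nu=\frac1{f_{(1,0)}(0)}+\frac1{f_{(0,1)}(0)}.$$

For every $\nu>0$, subadditivity fails when $\epsilon$ is close to $1/2$.

**Student factors cannot always be combined with log-concave factors**

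Let $\tilde z_1$ be a $t$ factor with three degrees of freedom, and let $\tilde z_2$ be independent with density $e^{-|x|}/2$. Since $\mathrm E|\tilde z_1|=2\sqrt3/\pi$ and $\mathrm E\tilde z_1^2=3$, as $a\downarrow0$,

$$\frac1{2f_{(a,1)}(0)}=\frac1{\mathrm Ee^{-a|\tilde z_1|}}=1+\frac{2\sqrt3}\pi a+\Big(\frac{12}{\pi^2}-\frac32\Big)a^2+o(a^2).$$

The quadratic coefficient is negative, so convexity fails when $\epsilon$ is close to $1/2$.

### 4.3 A Numerical Example: Two Student Factors

Consider two independent $t$ factors with three degrees of freedom, and weights $v_1,v_2\ge0$ that sum to one. Each factor has characteristic function $(1+\sqrt3|t|)e^{-\sqrt3|t|}$. Fourier inversion gives, for $0<u<\pi/2$,

$$\mathrm P(v'\tilde z>\sqrt3\cot u)=\frac1\pi\big(u-\sin u\cos u-2v_1v_2\sin^3u\cos u\big).$$

Table 1 compares three safe uncertainty sets. The last is the covariance ellipsoid of radius $\sqrt{(1-\epsilon)/\epsilon}$ intersected with the support, as in [17]. Here the support is the whole plane.

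Table 1: Robust counterpart risk measures for $\epsilon=1\%$.

| Weights | $\mathcal U_\epsilon$ (equal to VaR) | CVaR set | Ellipsoid and support |
|---|---|---|---|
| $(1,0)$ | 4.54 | 7.00 | 17.23 |
| $(1/2,1/2)$ | 3.15 | 4.68 | 12.19 |

All three measures are coherent on $\mathcal L$ and guarantee the same probability of feasibility. In this model, the additional capital demanded by the last two is not needed for either property.

## 5 Concluding Remarks

We identified two classes of heavy-tailed normal mixtures for which an individual linear chance constraint has an exact robust counterpart. With a log-concave precision matrix, this holds for every $\epsilon<1/2$. With independent, regularly varying variances from a finite family and tail indices above one, it holds for all $\epsilon$ below a threshold independent of the dimension.

Both results concern symmetric distributions, and neither addresses joint chance constraints. For Student factors with $1<\nu<2$, we obtained coherence only for sufficiently small $\epsilon$. Whether it holds for every $\epsilon<1/2$, as it does for $\nu=1$ and $\nu\ge2$, remains open.
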